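\documentclass{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\fat}{fat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{The Sharp Fat-Shattering Dimension of Quantum Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of training states needed to learn an unknown two-outcome measurement on $\CC^d$ is governed by the fat-shattering dimension of the set of effects. Cheng, Hsieh and Yeh placed this dimension, at scale $\eps$, between $d$ and $\min\{O(d/\eps^2),d^2\}$.

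Our main result is that it equals $\bigl(\frac{16}{9\pi^2}+o(1)\bigr)d/\eps^2$ throughout the range $d^{-1/2}\ll\eps\ll1$. The constant comes from the semicircle law: random pure states attain it, and no family of states does better. We also determine how the dimension saturates. It equals $d^2/(1+\Theta(d\eps^2))$ for all $\eps\ge C/d$, so the value $d^2$ is reached only when $\eps$ is of order $1/d$, and not at $1/\sqrt d$. As consequences we obtain lower bounds on the entropy number and the sample complexity, and the optimal bias in quantum set discrimination.
\end{abstract}

\maketitle

\section{Introduction}

\emph{Statistical learning theory} asks how many examples are needed to predict an unknown function from a known class. For real-valued classes the answer is expressed through the \emph{fat-shattering dimension}: the largest number of inputs on which the class realises every binary pattern with margin $\eps$. \emph{Quantum information} supplies two basic classes through the Born rule $\Tr(E\rho)$, since either the state $\rho$ or the effect $E$ may be the unknown.

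Aaronson (2007) \cite{Aar} treated unknown states. Cheng, Hsieh and Yeh (2015) \cite[Theorem 4.1 and Proposition 4.2]{CHY} treated unknown measurements, and proved that the fat-shattering dimension of the effects on $\CC^d$ satisfies
\begin{equation}\label{eq:CHY}
d\le\fat_d(\eps)\le\min\{O(d/\eps^2),\,d^2\}.
\end{equation}
The bound $O(d/\eps^2)$ also follows from Schechtman's estimate for embeddings of $\ell_1^n$ into the trace class \cite[Theorem 2]{Sch}. Catak (2026) \cite{Cat} recorded the explicit bound $\frac12\sqrt{d/n}$ on the Rademacher complexity of $n$ states, which gives $\fat_d(\eps)\le d/(4\eps^2)$. For random pure states he observed values between $0.40\sqrt{d/n}$ and $0.44\sqrt{d/n}$ numerically. A Rademacher average concerns a typical pattern, whereas shattering concerns all $2^n$ patterns, and we know of no earlier lower bound that captures the dependence on $\eps$ in \eqref{eq:CHY}. Other recent work concerns different models. Magner and Padakandla \cite{MP} give the learner only physical copies of the training states, and measurement tomography \cite{ZRK,MB} lets the learner choose the inputs.

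\subsection{Contributions of this work}
Theorem \ref{theo:main} answers two questions left by \eqref{eq:CHY}.

\smallskip
\textbf{How many states can quantum measurements shatter?}
We prove that
\[
\fat_d(\eps)=\Bigl(\frac{16}{9\pi^2}+o(1)\Bigr)\frac d{\eps^2}\qquad\text{as }\eps\to0\text{ and }d\eps^2\to\infty,
\]
however slowly the two limits are approached. Here $16/(9\pi^2)=0.1801\ldots$, and the upper bound is uniform in $d$.

\smallskip
\textbf{At what accuracy do all $d^2$ parameters of a measurement count?}
The two upper bounds in \eqref{eq:CHY} meet at $\eps\simeq d^{-1/2}$, but the value $d^2$ is not attained there. We show that
\[
d^2-\fat_d(\eps)\simeq d^3\eps^2\qquad\text{for }C/d\le\eps\le d^{-1/2},
\]
while $\fat_d(\eps)=d^2$ for $\eps\le1/(6d)$.

\smallskip
Several ideas in the proofs are borrowed. Discarding the large eigenvalues of a Gram matrix is the device of Bansal, Jiang and Meka \cite{BJM} in matrix discrepancy. The resolvent equation is that of Haagerup and Thorbj{\o}rnsen \cite{HT}, and our estimate of its error is a trace version of the alignment bounds of Tropp \cite{Tro} and of Bandeira, Boedihardjo and van Handel \cite{BBH}. The lower bound uses concentration and nets as in the proof of Dvoretzky's theorem \cite{FLM}, together with the usual splitting of a vector into a peaked and a flat part. Testing against random rank-one matrices in Section \ref{sec:sat} is in the spirit of Gordon and Lewis \cite{GL}.

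Section \ref{sec:back} gives definitions and standard tools. Section \ref{sec:frame} turns shattering into a trace-norm inequality. Section \ref{sec:main} proves the main theorem and its consequences, and Section \ref{sec:conc} concludes.

\begin{notation}
$\mathbb M_d$ is the real space of Hermitian $d\times d$ matrices with inner product $\Tr(AB)$, and $\tau=d^{-1}\Tr$. A \emph{state} is a matrix $\rho\succeq0$ of trace one, and an \emph{effect} satisfies $0\preceq E\preceq I$. The symbol $\|\cdot\|_p$ denotes the Schatten norm of a matrix and the $\ell_p$ norm of a vector. For $a\in\R^n$, the vector $a_J$ agrees with $a$ on $J$ and vanishes elsewhere; $a$ is \emph{$k$-sparse} if it has at most $k$ nonzero entries. The $\gamma_i$ are independent uniform signs. The letters $c,C$ denote positive absolute constants that may vary between occurrences, and $\simeq$ denotes equality up to such factors. Finally,
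\[
\kappa:=\frac8{3\pi}=\int_{-2}^2|x|\,\frac{\sqrt{4-x^2}}{2\pi}\,dx
\]
is the first absolute moment of the semicircle law, so that $\kappa^2/4=16/(9\pi^2)$.
\end{notation}

\section{Background of Statistical Learning Theory}\label{sec:back}

\subsection{Measures of Sample Complexity}

\begin{defn}[Fat-Shattering Dimension]
States $\rho_1,\dots,\rho_n$ on $\CC^d$ are \emph{$\eps$-shattered} if there are reals $\alpha_1,\dots,\alpha_n$ such that each $B\subseteq\{1,\dots,n\}$ admits an effect $E_B$ with $\Tr(E_B\rho_i)\ge\alpha_i+\eps$ for $i\in B$ and $\Tr(E_B\rho_i)\le\alpha_i-\eps$ for $i\notin B$. The largest such $n$ is $\fat_d(\eps)$.
\end{defn}

In \cite{CHY} one of the two inequalities is strict. That variant lies between $\fat_d(\eps')$ and $\fat_d(\eps)$ for every $\eps'>\eps$, so the difference is immaterial here for $\eps<1/2$.

\begin{defn}[Entropy Number]
Let $\mathcal N_d(\eps)$ be the supremum, over empirical measures $\mu$ on states, of the least number of open $L_2(\mu)$-balls of radius $\eps$ covering the functions $\rho\mapsto\Tr(E\rho)$, $0\preceq E\preceq I$. The \emph{uniform entropy number} is $\log\mathcal N_d(\eps)$.
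\end{defn}

\subsection{Probabilistic Tools}
We use the following textbook facts; see \cite{AGZ,Led,LT,Ver}.

\begin{itemize}
\item[(T1)] Let $g,g'$ be independent standard Gaussian vectors, and let $f,h$ be smooth and bounded with bounded derivatives. Then $\E g_jf(g)=\E\partial_jf(g)$ and
\[
\E f(g)h(g)-\E f(g)\,\E h(g)=\int_0^1\sum_k\E\,\partial_kf(g)\,(\partial_kh)\bigl(rg+\sqrt{1-r^2}\,g'\bigr)\,dr .
\]
\item[(T2)] Let $v_1,\dots,v_n$ be independent and uniform on the unit sphere of $\CC^d$. If $f$ is $\Lambda$-Lipschitz for the metric $(\sum_i\|v_i-w_i\|_2^2)^{1/2}$, then $\Pr\{|f-\E f|\ge u\}\le2e^{-cdu^2/\Lambda^2}$.
\item[(T3)] (Symmetrisation and contraction.) For independent bounded random vectors $x_l\in\R^n$ and bounded $T\subset\R^n$,
\[
\E\sup_{a\in T}\sum_l\bigl(\E|\langle x_l,a\rangle|-|\langle x_l,a\rangle|\bigr)\le2\,\E\sup_{a\in T}\sum_l\gamma_l\langle x_l,a\rangle .
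\]
\item[(T4)] If $p$ is a linear form in independent signs, or a polynomial of degree two in Gaussian variables, then $\E|p|\ge c(\E|p|^2)^{1/2}$.
\item[(T5)] If $Z$ is a standard Gaussian vector in $\mathbb M_d$, the mean spectral distribution of $Z/\sqrt d$ tends to the semicircle law. A Hermitian $d\times d$ matrix whose entries on and above the diagonal are independent, centred and bounded by $2$ has expected operator norm at most $C\sqrt d$.
\end{itemize}

\section{The Framework for Learning Quantum Measurements}\label{sec:frame}

As in \cite{CHY}, we start from the criterion of Mendelson and Schechtman \cite{MS}. We include the proof because the constant matters.

\begin{lemm}[Shattering and the Trace Norm]\label{lem:crit}
States $\rho_1,\dots,\rho_n$ are $\eps$-shattered if and only if
\begin{equation}\label{eq:crit}
2\eps\|a\|_1\le\Bigl\|\sum_ia_i\rho_i\Bigr\|_1\qquad\text{for all }a\in\R^n.
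\end{equation}
In that case every $s\in\{\pm1\}^n$ admits an effect $E$ with $\Tr(E\rho_i)=\frac12+\eps s_i$ for all $i$.
\end{lemm}

\begin{proof}
Suppose the states are shattered. Given $a$, let $B=\{i:a_i>0\}$ and $U=E_B-E_{B^c}$. Then $\|U\|_\infty\le1$ and $a_i\Tr(U\rho_i)\ge2\eps|a_i|$, which gives \eqref{eq:crit}. Conversely, the right side of \eqref{eq:crit} is the support function of the compact convex set $\{(\Tr U\rho_i)_i:U\in\mathbb M_d,\ \|U\|_\infty\le1\}$. So \eqref{eq:crit} says that this set contains $[-2\eps,2\eps]^n$, and we take $E=(I+U)/2$.
\end{proof}

Shattered states are thus linearly independent, and an orthonormal basis is $\frac12$-shattered. Hence $d\le\fat_d(\eps)\le d^2$ for $\eps\le1/2$.

Both halves of the asymptotic formula compare a matrix series with a Gaussian one. We do this by Lindeberg's method; compare \cite{Cha}.

\begin{lemm}[Replacement]\label{lem:rep}
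Let $Y_1,\dots,Y_n,Z_1,\dots,Z_n$ be independent random elements of $\mathbb M_d$. Suppose that for each $j$ the entries of $Y_j$ and of $Z_j$ have the same mixed moments of all orders less than $k$. Then for nonreal $z$,
\[
\Bigl|\E\tau\Bigl[\Bigl(\sum_jY_j-z\Bigr)^{-1}\Bigr]-\E\tau\Bigl[\Bigl(\sum_jZ_j-z\Bigr)^{-1}\Bigr]\Bigr|\le\frac{\sum_j\E\tau(|Y_j|^k+|Z_j|^k)}{|\operatorname{Im}z|^{k+1}}.
\]
\end{lemm}

\begin{proof}
Replace the summands one at a time. If $H$ is the sum of the other terms and $G=(H-z)^{-1}$, then
\[
(H+Y-z)^{-1}=\sum_{l<k}(-GY)^lG+(-GY)^k(H+Y-z)^{-1}.
\]
The sum over $l$ has the same mean for $Y=Y_j$ and $Y=Z_j$. By H\"older's inequality, the normalised trace of the last term has modulus at most $|\operatorname{Im}z|^{-k-1}\tau(|Y|^k)$.
\end{proof}

\section{Learning Quantum Measurements}\label{sec:main}

\subsection{The Fat-Shattering Dimension for Learning Quantum Measurements}

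\begin{theo}[Sharp Fat-Shattering Dimension]\label{theo:main}
There are absolute constants $c,C>0$ such that the following hold for $d\ge2$ and $0<\eps\le1/2$.
\begin{itemize}
\item[(i)] $\displaystyle\fat_d(\eps)\le\Bigl(\frac{16}{9\pi^2}+C\eps^{4/5}\Bigr)\frac d{\eps^2}$.
\item[(ii)] If $\eps\to0$ and $d\eps^2\to\infty$, then $\displaystyle\fat_d(\eps)=\Bigl(\frac{16}{9\pi^2}+o(1)\Bigr)\frac d{\eps^2}$. Pure states suffice for the lower bound.
\item[(iii)] If $\eps\le1/(6d)$, then $\fat_d(\eps)=d^2$. If $\eps\ge C/d$, then
\[
\frac{d^2}{1+Cd\eps^2}\le\fat_d(\eps)\le\frac{d^2}{1+cd\eps^2},
\]
and the left inequality holds for every $\eps$.
\end{itemize}
\end{theo}

The proof occupies the next three subsections. For (i), we test \eqref{eq:crit} on a projected vector of random signs and show that the semicircle law is extremal for the resulting series. For (ii), we show that random pure states satisfy \eqref{eq:crit} for all $a$ at once. For (iii), we test a nearly spanning family against rank-one matrices, and we match the resulting bound by a construction built on the states from (ii).

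\subsection{The Semicircle Upper Bound}

The Cauchy--Schwarz inequality bounds the expectation below by $1$, and anticommuting matrices attain that value. A condition on the Gram matrix alone lowers it to $\kappa$. No isotropy or operator-norm assumption is needed.

\begin{prop}[Trace Norm of a Rademacher Series]\label{prop:semi}
Let $B_1,\dots,B_n\in\mathbb M_d$ have Gram matrix $\Gamma=(\Tr B_jB_k)_{j,k}$. Suppose $\Tr\Gamma\le d$, and put $\omega=\Tr(\Gamma^2)/d$. Then
\[
\E\,\tau\Bigl|\sum_j\gamma_jB_j\Bigr|\le\kappa+2\omega^{2/5}.
\]
\end{prop}

\begin{proof}
Fix $t>0$. Let $X=\sum_jg_jB_j$ with independent standard Gaussians $g_j$, and put
\[
G=(t+\ii X)^{-1},\qquad M=\E G,\qquad\Phi(Y)=\sum_jB_jYB_j .
\]
We have $\|G\|_\infty\le1/t$. Since $X$ and $-X$ have the same law, $M=\E\,t(t^2+X^2)^{-1}$, so $0\preceq M\preceq I/t$. Take expectations in $I=tG+\ii XG$ and use $\partial_jG=-\ii GB_jG$. By (T1),
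\begin{equation}\label{eq:dyson}
I-tM=\Phi(M)M+R,\qquad R:=\E[\Phi(G)G]-\Phi(M)M .
\end{equation}

\emph{Step 1: the error term.} For arbitrary complex matrices $U_1,\dots,U_4$,
\begin{equation}\label{eq:cross}
\Bigl|\sum_{j,k}\Tr(B_jU_1B_kU_2B_jU_3B_kU_4)\Bigr|\le\Tr(\Gamma^2)\prod_{l=1}^4\|U_l\|_\infty .
\end{equation}
Indeed, on the Hilbert space of complex $d\times d$ matrices define $\mathcal C(Y)=\sum_j\Tr(B_jY)B_j$ and $\mathcal L(Y)=U_1\Phi(U_2YU_3)U_4$. The sum in \eqref{eq:cross} is the trace of $\mathcal L\mathcal C$. The operator $\Phi$ has matrix $\sum_kB_k\otimes B_k^{T}$, so both $\mathcal C$ and $\Phi$ have squared Hilbert--Schmidt norm $\sum_{j,k}(\Tr B_jB_k)^2=\Tr(\Gamma^2)$. Now \eqref{eq:cross} follows from Cauchy--Schwarz.

For a deterministic matrix $W$, the covariance identity in (T1), applied entrywise, gives
\[
\tau(WR)=-\int_0^1\E\sum_{j,k}\tau\bigl(WB_j\,GB_kG\,B_j\,G_rB_kG_r\bigr)\,dr,
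\]
where $G_r$ is $G$ evaluated at $rg+\sqrt{1-r^2}g'$. Hence $|\tau(WR)|\le\|W\|_\infty\,\omega/t^4$.

\emph{Step 2: comparison with the scalar equation.} Let $\beta=\beta(t)\in(0,1)$ solve $1-t\beta=\beta^2$, and choose $W=3I-2M/\beta$. Work in an eigenbasis of $M$, with eigenvalues $m_p$. The numbers $S_{pq}=\sum_j|(B_j)_{pq}|^2$ are symmetric in $p,q$ and sum to $\Tr\Gamma\le d$. Since $xy(3-x-y)\le1$ for $x,y\ge0$,
\[
\tau\bigl(W\Phi(M)M\bigr)=\frac1d\sum_{p,q}S_{pq}\,m_pm_q\Bigl(3-\frac{m_p}\beta-\frac{m_q}\beta\Bigr)\le\beta^2 .
\]
On the other hand, the convex function $m\mapsto(3-2m/\beta)(1-tm)$ lies above its tangent at $\beta$. Therefore
\[
\tau\bigl(W(I-tM)\bigr)\ge\beta^2+(t+2\beta)(\beta-\tau M).
\]
By \eqref{eq:dyson}, $(t+2\beta)(\beta-\tau M)\le|\tau(WR)|$. As $1/\beta=t+\beta$, we have $\|W\|_\infty\le\max\{3,2/(t\beta)\}\le3(t+2\beta)/t$. Step 1 now gives
\[
\tau M\ge\beta-3\omega/t^5 .
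\]

\emph{Step 3: integration.} Let $Y=\sum_j\gamma_jB_j$ and $u(t)=\E\tau[(t+\ii Y)^{-1}]=\E\tau[t(t^2+Y^2)^{-1}]\ge0$. Since $\sum_j\tau(B_j^4)\le d^{-1}\sum_j\Gamma_{jj}^2\le\omega$, Lemma \ref{lem:rep} with $k=4$ gives $|u(t)-\tau M|\le4\omega/t^5$. Thus $\beta-u\le\min\{1,7\omega/t^5\}$. From $|x|=\frac2\pi\int_0^\infty\frac{x^2}{x^2+t^2}dt$ we obtain
\[
\E\tau|Y|=\frac2\pi\int_0^\infty(1-tu(t))\,dt\le\frac2\pi\int_0^\infty\beta^2\,dt+\frac2\pi\int_0^\infty\min\{t,7\omega/t^4\}\,dt .
\]
The substitution $t=1/\beta-\beta$ shows that $\int_0^\infty\beta^2dt=4/3$, so the first term is $\kappa$. The second equals $\frac5{3\pi}(7\omega)^{2/5}\le2\omega^{2/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(i)]
Let $\rho_1,\dots,\rho_n$ be $\eps$-shattered. Their Gram matrix $\Gamma_0$ has trace at most $n$. Let $P$ be its spectral projection for the interval $[0,2]$, and let $n-r$ be the rank of $P$. Then $r\le n/2$ and
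\[
\Tr(P\Gamma_0P)\le n-2r\le T:=(n-r)^2/n,\qquad T\ge n/4 .
\]
The matrices $B_j=\sqrt{d/T}\sum_iP_{ij}\rho_i$ have Gram matrix $\Gamma=(d/T)P\Gamma_0P$. Hence $\Tr\Gamma\le d$ and $\omega\le\|\Gamma\|_\infty\le8d/n$.

Take $a=P\gamma$. Then $\E\|a\|_1\ge\E\langle\gamma,P\gamma\rangle=n-r=\sqrt{nT}$, and $\|\sum_ia_i\rho_i\|_1=\sqrt{dT}\,\tau|\sum_j\gamma_jB_j|$. Averaging \eqref{eq:crit} and applying Proposition \ref{prop:semi} gives
\begin{equation}\label{eq:upper}
2\eps\le\sqrt{d/n}\,\bigl(\kappa+2(8d/n)^{2/5}\bigr).
\end{equation}
If $n\le\kappa^2d/(4\eps^2)$, we are done. Otherwise $d/n\le C\eps^2$, and \eqref{eq:upper} gives $n\le(\kappa+C\eps^{4/5})^2d/(4\eps^2)$.
\end{proof}

\subsection{The Tightness of the Upper Bound}

\begin{prop}[Shattering Random Pure States]\label{prop:low}
For each $\zeta>0$ there are $c_\zeta,L_\zeta>0$ such that, whenever $d\le n\le c_\zeta d^2$, some pure states $\rho_1,\dots,\rho_n$ on $\CC^d$ satisfy
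\[
\|a\|_1\le\Bigl(\frac{1+\zeta}\kappa\sqrt{\frac nd}+L_\zeta\Bigr)\Bigl\|\sum_ia_i\rho_i\Bigr\|_1\qquad\text{for all }a\in\R^n .
\]
\end{prop}

In this subsection $\rho_i=v_iv_i^\dagger$, with $v_i$ independent and uniform on the unit sphere. We use the seminorms
\[
F(a)=\Bigl\|\sum_ia_i\rho_i\Bigr\|_1,\qquad N(a)=\E F(a).
\]
We first estimate $N$, and then compare $F$ with $N$ uniformly in $a$.

\begin{lemm}[The Mean Norm]\label{lem:mean}
\hfill
\begin{itemize}
\item[(a)] If $|J|\le d/2$, then $\|a_J\|_1\le4N(a)$.
\item[(b)] For each $\kappa'\in(0,\kappa)$ there is $L$ such that, for $d\ge L$ and any $n$, every $a\in\R^n$ splits as $a'+a''$ with
\[
\kappa'\sqrt d\,\|a'\|_2\le N(a),\qquad\|a''\|_1\le LN(a),\qquad|a_i''|\le|a_i|\ \text{ for all }i.
\]
\end{itemize}
\end{lemm}

\begin{proof}
(a) Let $A\subseteq J$ be a set on which $a$ has constant sign. Let $P$ project onto the span of $\{v_i\}_{i\in A}$, and put $U=P-(|A|/d)I$. Almost surely $\Tr U=0$ and $\|U\|_\infty\le1$. Thus $\E\Tr(U\rho_i)$ equals $1-|A|/d\ge1/2$ for $i\in A$, and vanishes for $i\notin A$ by independence. Hence $\|a_A\|_1\le2N(a)$. Add the bounds for the two signs.

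(b) We claim that there is an integer $\ell\ge2$ such that, if $d\ge\ell$ and $\|b\|_2^2\ge\ell d\|b\|_\infty^2$, then
\begin{equation}\label{eq:flat}
\E\Bigl\|\sum_ib_i(\rho_i-I/d)+xI\Bigr\|_1\ge\kappa'\sqrt d\,\|b\|_2\qquad\text{for all }x\in\R .
\end{equation}
Normalise $\|b\|_2^2=d$, so that $\|b\|_\infty\le\ell^{-1/2}$. Let $\nu$ be the mean spectral distribution of $\sum_ib_i(\rho_i-I/d)$. For traceless $H\in\mathbb M_d$ we have $\E(\Tr H\rho_i)^2=\|H\|_2^2/(d(d+1))$. So $\rho_i-I/d$ has the same mean and covariance as $Z_i$, a standard Gaussian vector in the traceless subspace divided by $\sqrt{d(d+1)}$. Both matrices have $\E\Tr|\cdot|^3\le\E\|\cdot\|_2^3\le C$. By Lemma \ref{lem:rep} with $k=3$, passing to $\sum_ib_iZ_i$ changes the Stieltjes transform of $\nu$ by at most $C\ell^{-1/2}|\operatorname{Im}z|^{-4}$.

The matrix $\sum_ib_iZ_i$ has the law of $(Z-\tau(Z)I)/\sqrt{d+1}$, with $Z$ as in (T5). Hence $\nu$ tends weakly to the semicircle law along any sequence of admissible $(d,b)$ with $\ell\to\infty$. Its second moment is at most $1$, so the convergence also holds in the Wasserstein-$1$ distance. Therefore $\int|y+x|\,d\nu(y)$ converges uniformly in $x$. The limit is at least $\kappa$ by convexity and symmetry, which proves \eqref{eq:flat}.

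If $a$ is $\ell d$-sparse, put $a'=0$. Otherwise choose $\theta>0$ with $\sum_i\min\{|a_i|/\theta,1\}^2=\ell d$, and put $a_i'=\operatorname{sgn}(a_i)\min\{|a_i|,\theta\}$. In both cases $\|a'\|_2^2\ge\ell d\|a'\|_\infty^2$, and $a''=a-a'$ is $\ell d$-sparse. Its support is covered by $3\ell$ sets of size at most $d/2$, so (a) gives $\|a''\|_1\le12\ell N(a)$.

Finally, fix $x=\sum_ia_i/d$. The left side of \eqref{eq:flat} equals $N(a)$ at $b=a$. It is convex in each $b_i$ and, by Jensen's inequality, minimal at $b_i=0$. So it does not increase when $a$ is shrunk to $a'$. Thus $N(a)\ge\kappa'\sqrt d\|a'\|_2$, and we may take $L=12\ell$.
\end{proof}

We record two consequences for large $d$. First, (b) gives
\begin{equation}\label{eq:l1}
\|a\|_1\le\bigl(\sqrt{n/d}\,/\kappa'+L\bigr)N(a).
\end{equation}
Second, let $1\le k\le d/2$, let $J$ index the $k$ largest values $|a_i|$, and put $b=a_{J^c}$. By (a), $k\|b\|_\infty\le\|a_J\|_1\le4N(a)$ and $N(b)\le N(a)+\|a_J\|_1\le5N(a)$. By (b) with $\kappa'=1/2$,
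\[
\sqrt k\,\|b\|_2\le\sqrt k\,\|a'\|_2+\bigl(k\|b\|_\infty\|a''\|_1\bigr)^{1/2}\le CN(a).
\]
So there is an absolute constant $C_0\ge1$ such that
\begin{equation}\label{eq:tail}
\|a_{J^c}\|_{(k)}\le C_0N(a),\qquad\text{where }\|b\|_{(k)}:=N(b)+\sqrt k\,\|b\|_2 .
\end{equation}

\begin{lemm}[Removing the Largest Coefficients]\label{lem:unif}
For each $\delta\in(0,1)$ there is $\theta_\delta\in(0,1/2)$ with the following property. Let $1\le k\le m\le n$ be integers with $k\le\theta_\delta d$ and $m\log(en/m)\le\theta_\delta kd$. With probability at least $3/4$, every $m$-sparse $a$ satisfies
\begin{equation}\label{eq:unif}
N(a_{J^c})\le F(a)+\delta N(a),\qquad F(a_J)\le2F(a)+\delta N(a),
\end{equation}
where $J$ indexes the $k$ largest values $|a_i|$.
\end{lemm}

\begin{proof}
Put $\eta=\delta/(5C_0)$ and take $\theta_\delta\le\eta$ small. Since $d\ge1/\theta_\delta$, we may use \eqref{eq:tail}. For any set $J$ with $|J|\le k$, let $P_J$ project onto the span of $\{v_j\}_{j\in J}$, and put $Q_J=I-P_J$. For $b$ vanishing on $J$, write $X_b=\sum_ib_i\rho_i$ and $F_J(b)=\|Q_JX_bQ_J\|_1$.

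Let $\E_J$ denote the average over $\{v_j\}_{j\in J}$. Then
\[
\E_J[Q_JX_bQ_J]=(1-2|J|/d)X_b+\E_J[P_JX_bP_J].
\]
The last term has trace norm at most $\E_J\Tr(P_J|X_b|)=(|J|/d)\|X_b\|_1$. By Jensen's inequality,
\begin{equation}\label{eq:comp}
(1-3\eta)N(b)\le\E F_J(b)\le N(b).
\end{equation}

Now condition on $\{v_j\}_{j\in J}$. By unitary invariance this does not change the mean of $F_J(b)$. Since $\|vv^\dagger-ww^\dagger\|_1\le2\|v-w\|_2$, the function $F_J(b)$ is $2\|b\|_2$-Lipschitz in the remaining vectors. If $\|b\|_{(k)}=1$, then (T2) gives
\[
\Pr\{|F_J(b)-\E F_J(b)|>\eta/4\}\le2e^{-c\eta^2kd}.
\]
There are at most $(en/m)^{2m}$ disjoint pairs $(J,S)$ with $|J|\le k$ and $|S|\le m$. For each, take an $\eta/4$-net of the unit sphere of $(\R^S,\|\cdot\|_{(k)})$ with at most $(12/\eta)^m$ points. If $\theta_\delta$ is small, then with probability at least $3/4$ the deviation is at most $\eta/4$ at all these points.

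On this event the seminorm $F_J$ is at most $(1+\eta/4)/(1-\eta/4)\le2$ on each of these spheres, and $\E F_J$ is at most $1$. Approximating by a net point, we get
\begin{equation}\label{eq:net}
|F_J(b)-\E F_J(b)|\le\eta\|b\|_{(k)}
\end{equation}
for all $J$ with $|J|\le k$ and all $m$-sparse $b$ vanishing on $J$.

Let $a$ and $J$ be as in the statement, and put $b=a_{J^c}$. Since $Q_J$ annihilates the states indexed by $J$, \eqref{eq:comp} and \eqref{eq:net} give
\[
F(a)\ge F_J(b)\ge N(b)-4\eta\|b\|_{(k)}.
\]
Using \eqref{eq:net} with the empty set in place of $J$,
\[
F(a_J)\le F(a)+F(b)\le F(a)+N(b)+\eta\|b\|_{(k)}\le2F(a)+5\eta\|b\|_{(k)}.
\]
Both claims now follow from \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Choose $\delta\in(0,1/22]$ and $\kappa'\in(0,\kappa)$ with $(1+42\delta)/\kappa'\le(1+\zeta)/\kappa$. We take $c_\zeta\le\theta_\delta^2/2$ small. Since $d\ge1/c_\zeta$, we may assume that $d$ is large.

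Let $H(k,A)$ be the statement that $N(a)\le AF(a)$ for all $k$-sparse $a$. Suppose that $H(k,A)$ holds with $A\le10$, and that the event of Lemma \ref{lem:unif} holds for $(k,m)$. Then every $m$-sparse $a$ satisfies
\[
N(a)\le N(a_J)+N(a_{J^c})\le(2A+1)F(a)+(A+1)\delta N(a).
\]
As $(A+1)\delta\le1/2$, this gives $H(m,4A+2)$.

Put $k_0=\lfloor d^{1/3}\rfloor$ and $k_1=\lfloor\theta_\delta d\rfloor$. For $i\ne j$ we have $\Pr\{|\langle v_i,v_j\rangle|^2>x\}=(1-x)^{d-1}$. So with probability $1-o(1)$ all these squared overlaps are at most $10\log d/d$. Then any matrix $V$ whose columns are $k_0$ of the $v_i$ has $V^\dagger V\succeq I/2$, and hence a left inverse of norm at most $\sqrt2$. It follows that $\|D\|_1\le2\|VDV^\dagger\|_1$ for diagonal $D$. Since $N(a)\le\|a\|_1$, this gives $H(k_0,2)$.

Lemma \ref{lem:unif} applies to $(k_0,k_1)$, because $d\log d=o(d^{4/3})$. It applies to $(k_1,n)$, because $n\le\theta_\delta k_1d$. With positive probability all three events hold, and we obtain $H(k_1,10)$ and then $H(n,42)$.

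Given $a$, let $J$ index its $k_1$ largest entries in modulus. By Lemma \ref{lem:mean}(a), \eqref{eq:l1} and \eqref{eq:unif},
\[
\|a\|_1\le4N(a)+\Bigl(\frac{\sqrt{n/d}}{\kappa'}+L\Bigr)N(a_{J^c})\le\Bigl[168+(1+42\delta)\Bigl(\frac{\sqrt{n/d}}{\kappa'}+L\Bigr)\Bigr]F(a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(ii)]
Fix $\zeta>0$ and take $n=\lfloor(1+\zeta)^{-4}\kappa^2d/(4\eps^2)\rfloor$. Eventually $d\le n\le c_\zeta d^2$, and the factor in Proposition \ref{prop:low} is at most $\frac1{2\eps(1+\zeta)}+L_\zeta\le\frac1{2\eps}$. By Lemma \ref{lem:crit}, $\fat_d(\eps)\ge n$. Let $\zeta\to0$ and combine with (i).
\end{proof}

The case $\zeta=1$ also gives, for all $d\ge1$ and $0<\eps\le1/2$,
\begin{equation}\label{eq:order}
\fat_d(\eps)\ge c\min\{d/\eps^2,d^2\}.
\end{equation}
Indeed, take $n=\lfloor2c\min\{d/\eps^2,d^2\}\rfloor$ with $c$ small. If $n\ge d$, the factor in Proposition \ref{prop:low} is at most $C\sqrt{n/d}\le1/(2\eps)$. If $n<d$, use an orthonormal basis.

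\subsection{The Approach to the Pseudo Dimension}\label{sec:sat}

As $\eps\to0$, the fat-shattering dimension tends to the pseudo dimension $d^2$. The next two propositions determine the deficit.

\begin{prop}[Nearly Spanning Families]\label{prop:def}
If $n=d^2-m$ states on $\CC^d$ are $\eps$-shattered, then $\eps n/d\le C(1+\sqrt{m/d})$.
\end{prop}

\begin{proof}
The span $\mathcal V\subseteq\mathbb M_d$ of the states has codimension $m$. Let $D_i\in\mathcal V$ be the dual basis. Since $\Tr(D_i\rho_i)=1$, we have $\|D_i\|_2\ge1$. By \eqref{eq:crit},
\begin{equation}\label{eq:dual}
2\eps\sum_i|\Tr(D_iX)|\le\|X\|_1\qquad\text{for }X\in\mathcal V .
\end{equation}
Let $u,w$ be independent standard complex Gaussian vectors, scaled to have covariance $I/d$. Put $Y=uw^\dagger+wu^\dagger$. Then $\E\|Y\|_1\le2$, and $\E(\Tr HY)^2=2\|H\|_2^2/d^2$ for $H\in\mathbb M_d$. Let $X$ be the orthogonal projection of $Y$ onto $\mathcal V$. Then $\E\|Y-X\|_2^2=2m/d^2$, so $\E\|X\|_1\le2+\sqrt{2m/d}$. By (T4), $\E|\Tr(D_iX)|=\E|\Tr(D_iY)|\ge c/d$. Take expectations in \eqref{eq:dual}.
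\end{proof}

For the converse, each state encodes the real or the imaginary part of one matrix entry. A small corner of the matrix is reserved for signed sums of the coefficients.

\begin{prop}[A Family of Small Codimension]\label{prop:con}
For each integer $1\le D\le d/2$, there are at least $d^2-d-4D^2$ states on $\CC^d$ that are $cDd^{-3/2}$-shattered.
\end{prop}

\begin{proof}
By \eqref{eq:order} and Lemma \ref{lem:crit} in dimension $D$, there are states $\pi_1,\dots,\pi_q$ on $\CC^D$ with $cD^2\le q\le D^2$ and $\|y\|_1\le\sqrt D\,\|\sum_ly_l\pi_l\|_1$ for all $y\in\R^q$.

Let $i$ run over the triples $(j,k,z)$ with $1\le j<k\le d$, $k>2D$ and $z\in\{1,\ii\}$. There are $d(d-1)-2D(2D-1)$ of them. Let $\sigma_i$ be the pure state of $(e_j+ze_k)/\sqrt2$, and let $H_i$ be the off-diagonal part of $2\sigma_i$. The $H_i$ are orthogonal, with $\|H_i\|_2^2=2$. Divide the indices into classes $I_1,\dots,I_q$ of size at most $2d^2/q$. For signs $\xi_i$ to be chosen, define the states
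\[
\rho_i=\frac12\sigma_i+\frac14\begin{pmatrix}\pi_l&\xi_i\pi_l\\ \xi_i\pi_l&\pi_l\end{pmatrix}\oplus0_{d-2D},\qquad i\in I_l .
\]

Write $X=\sum_ia_i\rho_i$, $A(a)=\sum_ia_iH_i$ and $y_l=\sum_{i\in I_l}\xi_ia_i$. The block of $X$ in rows $1,\dots,D$ and columns $D+1,\dots,2D$ is $\frac14\sum_ly_l\pi_l$. Moreover $A(a)=4(X-X')$, where the pinching $X'$ keeps only the leading $2D\times2D$ block and the diagonal of $X$. Neither taking a block nor pinching increases the trace norm. Hence
\begin{equation}\label{eq:parts}
\|y\|_1\le4\sqrt D\,\|X\|_1,\qquad\|A(a)\|_1\le8\|X\|_1 .
\end{equation}

Choose the $\xi_i$ independently and uniformly, and put $T=\{a:\|A(a)\|_1\le1\}$. Note that $2\langle\xi,a\rangle=\Tr[A(\xi)A(a)]$. By (T3) with $x_l=\xi_{I_l}$, and then (T5),
\[
\E\sup_{a\in T}\bigl(\E\|y\|_1-\|y\|_1\bigr)\le2\,\E\sup_{a\in T}\langle\xi,a\rangle\le\E\|A(\xi)\|_\infty\le C\sqrt d .
\]
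By (T4) and Cauchy--Schwarz, $\E\|y\|_1\ge c\sum_l\|a_{I_l}\|_2\ge c(D/d)\|a\|_1$. Fix signs for which the supremum on the left is at most $C\sqrt d$. By homogeneity and \eqref{eq:parts}, every $a$ satisfies
\[
c(D/d)\|a\|_1\le\|y\|_1+C\sqrt d\,\|A(a)\|_1\le C\sqrt d\,\|X\|_1 .
\]
Lemma \ref{lem:crit} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(iii)]
\emph{Full dimension.} Take the $d$ states $e_je_j^\dagger$ and the $d(d-1)$ states $\sigma_{(j,k,z)}$, now for all $j<k$. Let $X$ be a combination with coefficients $a'$ on the first group and $a''$ on the second. The off-diagonal entries give $\|a''\|_2\le\sqrt2\|X\|_2$, so $\|a''\|_1\le\sqrt{2d(d-1)}\,\|X\|_1$. The triangle inequality gives $\|a'\|_1\le\|X\|_1+\|a''\|_1$. Since $1+2\sqrt{2d(d-1)}<3d$, these $d^2$ states are $1/(6d)$-shattered.

\emph{Upper bound.} Let $n=\fat_d(\eps)$ and $m=d^2-n$. We must show that $m/n\ge cd\eps^2$. If $n\le d^2/2$, then $m/n\ge d^2/(2n)\ge cd\eps^2$ by (i). If $n>d^2/2$, Proposition \ref{prop:def} gives $\eps d\le C(1+\sqrt{m/d})$. Once $\eps d$ exceeds a large constant, this forces $m\ge cd^3\eps^2\ge cnd\eps^2$.

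\emph{Lower bound.} We may assume $\eps>1/(6d)$. Let $c_0$ be a small absolute constant. If $d\eps^2\ge c_0$, the bound follows from \eqref{eq:order}. Otherwise $d>1/(36c_0)$, and Proposition \ref{prop:con} applies with $D=\lceil Cd^{3/2}\eps\rceil\le d/2$. Since $d\le36d^3\eps^2$, it gives
\[
d^2-\fat_d(\eps)\le d+4D^2\le C'd^3\eps^2,
\]
with $C'$ independent of $c_0$. For $c_0\le1/(2C')$ we conclude that $\fat_d(\eps)\ge d^2/(1+2C'd\eps^2)$.
\end{proof}

\subsection{The Entropy Number and the Sample Complexity}

Standard arguments turn shattered sets into lower bounds for learning. In particular, the entropy bound $O(d/\eps^2)$ of \cite{CHY} is optimal for $d^{-1/2}\le\eps\le1/4$.

\begin{coro}[Lower Bounds for Learning Quantum Measurements]
Let $d\ge2$, $0<\eps\le1/4$ and $0<\alpha<1/2$.
\begin{itemize}
\item[(a)] $\log\mathcal N_d(\eps)\ge c\min\{d/\eps^2,d^2\}$.
\item[(b)] Suppose a learner receives $m$ independent examples $(\rho,\Tr E\rho)$ and predicts $\Tr(E\rho)$ on a fresh state. If, for every effect and input distribution, it errs by $\eps$ or more with probability at most $\alpha$, then $m\ge(\fat_d(\eps)-1)\log\frac1{2\alpha}$.
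\end{itemize}
\end{coro}

\begin{proof}
(a) Let $\mu$ be uniform on $n=\fat_d(2\eps)$ shattered states. By greedy selection and Hoeffding's inequality, there are at least $e^{n/8}$ sign vectors at mutual Hamming distance at least $n/4$. The effects given by Lemma \ref{lem:crit} are then at mutual $L_2(\mu)$-distance at least $2\eps$. Apply \eqref{eq:order}.

(b) Take the uniform distribution on $n=\fat_d(\eps)$ shattered states, and a target with values $\frac12+\eps\gamma_i$. On an unseen state the learner errs by $\eps$ or more with probability at least $1/2$. Hence $2\alpha\ge(1-1/n)^m\ge e^{-m/(n-1)}$.
\end{proof}

\subsection{The Relationship to Quantum State Discrimination}

Cheng, Hsieh and Yeh related shattering to \emph{set discrimination}, in which one decides whether a given state belongs to a prescribed subset of a family. Let $p(n,d)$ be the best success probability that a family of $n$ states on $\CC^d$ can guarantee for every subset and every state. The measurement may depend on the subset.

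\begin{coro}[Optimal Set Discrimination]
If $n/d\to\infty$ and $n/d^2\to0$, then
\[
p(n,d)=\frac12+\Bigl(\frac4{3\pi}+o(1)\Bigr)\sqrt{\frac dn}.
\]
\end{coro}

\begin{proof}
By Lemma \ref{lem:crit}, a family guarantees success probability $\frac12+\eps$ exactly when it is $\eps$-shattered. Apply \eqref{eq:upper} and Proposition \ref{prop:low}.
\end{proof}

\section{Conclusions}\label{sec:conc}

\begin{table}[h]\centering
\caption{The Fat-Shattering Dimension for Learning Quantum Measurements.}\label{tab}
\begin{tabular}{lll}
\toprule
Scale & Cheng, Hsieh and Yeh \cite{CHY} & This work\\
\midrule
$d^{-1/2}\le\eps\le1/2$ & between $d$ and $O(d/\eps^2)$ & $\Theta(d/\eps^2)$\\
$d^{-1/2}\ll\eps\ll1$ & between $d$ and $O(d/\eps^2)$ & $(\frac{16}{9\pi^2}+o(1))\,d/\eps^2$\\
$C/d\le\eps\le d^{-1/2}$ & between $d$ and $d^2$ & $d^2-\Theta(d^3\eps^2)$\\
$\eps\le1/(6d)$ & between $d$ and $d^2$ & $d^2$\\
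\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} summarises the results. The fat-shattering dimension of two-outcome measurements changes behaviour at two scales. Above $d^{-1/2}$ it grows like $d/\eps^2$, with a leading constant set by the semicircle law. Between $d^{-1/2}$ and $1/d$ it has order $d^2$, but falls short of $d^2$ by $\Theta(d^3\eps^2)$. When $\eps$ or $d\eps^2$ stays fixed as $d\to\infty$, we have determined the order but not the leading constant. Those constants, and the one in the deficit, remain open.

\begin{thebibliography}{99}
\bibitem{Aar} S. Aaronson, The learnability of quantum states, \emph{Proc. R. Soc. A} \textbf{463} (2007).
\bibitem{CHY} H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh, The learnability of unknown quantum measurements, \emph{Quantum Inf. Comput.} \textbf{16} (2016), 615--656. Numbering follows arXiv:1501.00559.
\bibitem{Sch} G. Schechtman, Three observations regarding Schatten $p$ classes, arXiv:1411.4427.
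\bibitem{Cat} F. O. Catak, Measurement-budget allocation in quantum learning with finite-shot generalization guarantees, arXiv:2608.24891.
\bibitem{MP} A. Magner and A. Padakandla, Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes, \emph{Quantum Inf. Process.} \textbf{23} (2024), 337.
\bibitem{ZRK} L. Zambrano, S. Ramos-Calderer and R. Kueng, Fast quantum measurement tomography with optimal error bounds, arXiv:2507.04500.
\bibitem{MB} A. A. Mele and L. Bittel, Optimal learning of quantum channels in diamond distance, arXiv:2512.10214.
\bibitem{BJM} N. Bansal, H. Jiang and R. Meka, Resolving matrix Spencer conjecture up to poly-logarithmic rank, arXiv:2208.11286.
\bibitem{HT} U. Haagerup and S. Thorbj{\o}rnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, \emph{Ann. of Math.} \textbf{162} (2005).
\bibitem{Tro} J. A. Tropp, Second-order matrix concentration inequalities, \emph{Appl. Comput. Harmon. Anal.} \textbf{44} (2018).
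\bibitem{BBH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, \emph{Invent. Math.} \textbf{234} (2023).
\bibitem{FLM} T. Figiel, J. Lindenstrauss and V. D. Milman, The dimension of almost spherical sections of convex bodies, \emph{Acta Math.} \textbf{139} (1977).
\bibitem{GL} Y. Gordon and D. R. Lewis, Absolutely summing operators and local unconditional structures, \emph{Acta Math.} \textbf{133} (1974).
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{Led} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
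\bibitem{MS} S. Mendelson and G. Schechtman, The shattering dimension of sets of linear functionals, \emph{Ann. Probab.} \textbf{32} (2004).
\bibitem{Cha} S. Chatterjee, A generalization of the Lindeberg principle, \emph{Ann. Probab.} \textbf{34} (2006).
\end{thebibliography}

\end{document}
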